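# χ-Aggregate: Tight Semiring Bounds for Parallel Nested Aggregation on Large Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Queries such as COUNT DISTINCT and marginal MAP apply several non-commuting aggregates to a join. We determine their worst-case load in the massively parallel computation model, for semiring algorithms on inputs of size $n\ge p^c$, where $p$ is the number of machines and $c$ depends on the query. For every self-join-free query with any nesting of semiring aggregates, the optimal constant-round load is $n/p^{1/\chi}$ up to a factor polylogarithmic in $p$. Here $\chi$ is a new computable measure that extends the reduced quasi vertex-cover $\kappa$ of full joins. It can exceed $\kappa$, and it can be infinite even for an acyclic query that returns one number. For one such query we also prove a bound against all protocols with monotone real messages: with $p\le n^{1/5}$ machines and any number of rounds, some machine must hold $n^{1-o(1)}$ values in total.

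## 1 Introduction

In the massively parallel computation (MPC) model [3], $p$ machines evaluate a query on $n$ tuples in a few rounds. The main cost is the *load*, the most data that one machine receives in a round. For full joins, a long line of work (see [2, 14]) led to the $\kappa$-Join algorithm of Frisk, Fan and Koutris [9]. Its load is $\tilde O(n/p^{1/\kappa})$, which they conjecture to be optimal.

Many queries aggregate the join instead of returning it, often with more than one operator. For instance, on 0/1 relations the query

$$\sum_{x,w}\ \max_{y,z}\ R_1(x,y)\,R_2(y,z)\,R_3(z,w) \tag{1}$$

counts the distinct pairs connected by a path. Such queries are studied in the FAQ and AJAR frameworks [1, 19].

A parallel join algorithm does not solve (1). It scatters the paths between a pair over many machines, and there are too many pairs to exchange partial results. Counting all paths takes load $O(n/p)$, and listing them takes $\tilde O(n/\sqrt p)$. We will see that semiring algorithms for (1) need load $\Omega(n)$.

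**Our Contributions.** We define the *front cover number* $\chi(Q)\in[1,\infty]$ of a query $Q$ and show that it is the optimal exponent. We use the convention $p^{1/\infty}=1$.

**Theorem 1.** *Let $Q$ be a self-join-free query with any free variables and any sequence of semiring aggregates. There is a constant $c$ such that the following hold for $p\ge2$ and $n\ge p^c$.*

1. *A deterministic semiring algorithm computes $Q$ in $O(1)$ rounds with load $O\big(n(\log p)^{O(1)}/p^{1/\chi(Q)}\big)$.*
2. *On some instance of size at most $n$, every semiring algorithm, with any number of rounds, has a machine that holds $\Omega(n/p^{1/\chi(Q)})$ values in total.*

A semiring algorithm may route data in any way that depends on the keys, but it combines annotations only with the operations of the query. It must either be correct for all semirings, or be correct for sum and max and derive each join tuple once. Section 2 gives the definition.

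The hardness of (1) does not depend on these algebraic restrictions.

**Theorem 2.** *Let $\varepsilon>0$, let $n$ be sufficiently large, and let $p\le n^{1/5}$. There is an instance of size at most $n$ with the following property. Every monotone protocol that decides*

$$\forall x\,\forall w\,\exists y\,\exists z\ \ R_1(x,y)\wedge R_2(y,z)\wedge R_3(z,w)$$

*on all its subinstances has a machine that holds at least $n^{1-\varepsilon}$ values in total. The same bound holds for monotone protocols that compute (1).*

**Technical Overview.** The aggregates arrange the variables in a forest of *scopes*. The algorithm first evaluates any part of the query that respects the scopes and is attached to the rest within one relation. When no such part remains, it partitions the data on a set of outer variables called the *front*. As in $\kappa$-Join, the shares follow one vertex cover until a variable becomes heavy, and then follow another.

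The lower bound has two ingredients. The first is an instance built from flags of subspaces, in which all relations have the same size up to constants and the variables behave almost independently. The second is a saturation lemma: a partial result that aggregates over a variable must already contain every completion of the scopes adjacent to that variable. Together they show that only partitioning on the front helps.

**Comparison to State of the Art.** For full joins $\chi=\kappa$, and our instance proves the conjecture of [9] for $n\ge p^c$ as a by-product. For a single aggregate, Hu and Yi gave algorithms for free-connex queries [15], and algorithms and semiring lower bounds for sparse matrix multiplication, with extensions to tree queries [16]. Their bounds are output-sensitive, whereas ours are worst-case.

For several aggregates, Joglekar, Puttagunta and Ré [19] evaluate along a hypertree decomposition, with communication that grows polynomially in the size of the materialized bags. We know of no published tight bounds for general queries with several aggregates.

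**Other Related Work.** Scopes and Lemma 4 restate the theory of equivalent variable orders from [1, 19] in a form that suits our proofs. Our splits are related to hinge decompositions [13]. The analysis of the hard instance follows the literature on high-dimensional expanders [4, 12] and the proof of Finner's inequality [8]. Parse-tree arguments go back to Jerrum and Snir [18]. Entropy-based communication bounds for sparse matrix multiplication appear in [5].

Theorem 2 uses Razborov's sunflower method [22], monotone real computation [21], and parity tests of the kind used in lifting [10, 20]. Some restriction on the algorithm is to be expected, since unrestricted bounds for decision problems in such models run into circuit lower bounds [6].

**Paper Organization.** Section 2 fixes the model and Section 3 defines $\chi$. Sections 4 and 5 prove the two parts of Theorem 1, and Section 6 proves Theorem 2. The proofs of Lemmas 3–5, 7 and 8 are in Appendix A.

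## 2 Preliminaries

A *query* $Q$ consists of a hypergraph $\mathcal H=(V,E)$ whose edges cover $V$, a linear order on $V$, and an initial segment $F$ of *free* variables. Every other variable $v$ is *aggregated* and has an aggregate symbol $\lambda(v)$ as its *label*.

An *interpretation* is a set with a product $\otimes$, elements $0$ and $1$, and one operation per symbol, each of which forms a commutative semiring with $\otimes,0,1$. The main example is $\mathbb N$ with sum and max.

An instance has a separate relation $R_e$ for each edge $e$. Every stored tuple carries an annotation, and absent tuples count as $0$. If $v_1<\dots<v_s$ are the aggregated variables, then

$$Q(t_F)=\bigoplus\nolimits^{\lambda(v_1)}_{t_{v_1}}\cdots\bigoplus\nolimits^{\lambda(v_s)}_{t_{v_s}}\ \bigotimes_{e\in E}R_e(t_e).$$

Let $J$ be the join of the stored tuples. For every tuple in $\pi_FJ$, some machine must output this value. Hidden constants may depend on $Q$.

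**Hypergraphs.** Two variables are adjacent if they share an edge. We write $N(C)$ for the variables outside $C$ that are adjacent to $C$. A set is *guarded* if it lies in an edge.

As in [9], $\mathsf{red}(\mathcal H[S])$ consists of the maximal sets among the $e\cap S$. Further, $\tau^*$ is the minimum weight of a fractional vertex cover, and $\kappa=\max_S\tau^*(\mathsf{red}(\mathcal H[S]))$. The query $Q[S]$ has hypergraph $\mathsf{red}(\mathcal H[S])$ and inherits the order, labels and free variables.

**The MPC Model.** The input starts evenly spread over the machines, and this initial share counts towards the load. Local computation is free. A machine *holds* the values that it starts with or receives. In $O(1)$ rounds, a lower bound on the number of held values is also a lower bound on the load, up to a constant factor.

We use the following primitives [11, 17]. On $g$ machines with $O(gL)$ items and $L\ge g$, sorting, ranking, aggregation by key and lookup by key take $O(1)$ rounds and load $O(L)$, deterministically.

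**Semiring Algorithms.** Given the stored tuples, the algorithm determines a circuit, the machine that evaluates each gate, and the values that are sent. These choices may depend arbitrarily on the tuples, but not on their annotations. The inputs of the circuit are the annotations and the constants $0,1$. Its gates are binary products and binary aggregates.

We require correctness for all annotations, including $0$, in one of two senses:

- *Generic:* the circuit is correct in every interpretation.
- *Duplicate-free:* the labels are sum and max, and the circuit is correct over $\mathbb N$. It also remains correct when every max, in both circuit and query, is replaced by a sum.

Our algorithm is generic, and our lower bound covers both kinds.

**Monotone Protocols.** Each tuple of a fixed instance carries a bit that says whether it is present. Quantifiers range over the values that the variable takes in the full instance. The communication pattern may depend arbitrarily on the instance, but not on the bits. Every message, and the final answer, is a real number given by an arbitrary nondecreasing function of the values its machine holds at that time. This includes all circuits over $(+,\max,\times)$, duplicate-free or not.

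## 3 A Measure for Nested Aggregation

For a nonempty connected set $D\subseteq V\setminus F$, let $\lambda(D)$ be the label of its first variable.

**Definition (Scopes).** For a connected $W\subseteq V\setminus F$, let

$$\mathsf{top}(W)=\{v\in W:\ \lambda(D)=\lambda(W)\text{ for all connected }D\text{ with }v\in D\subseteq W\}.$$

The components of $V\setminus F$ are *scopes*. If $W$ is a scope, then so are the components of $W\setminus\mathsf{top}(W)$, which we call its *children*.

The first variable of $W$ lies in $\mathsf{top}(W)$. Hence the scopes form a forest, and their tops partition $V\setminus F$.

**Definition (Splits).** A set $C\subseteq V\setminus F$ is *closed* if it contains every scope $Y$ with $N(Y)\cap C\neq\emptyset$. A *split* is a nonempty closed set $C$ such that $N(C)$ is guarded and $C\cup N(C)\ne V$. The query is *prime* if $V$ is unguarded and there is no split.

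**Definition (Front Cover Number).** Let $Q$ be prime. Put $Z_0=F$, and obtain $Z_{i+1}$ from $Z_i$ by adding the tops of the components of $V\setminus Z_i$. The *front* $Z$ is the first unguarded $Z_i$.

Let $\omega(Q)$ be the minimum weight of a fractional vertex cover of $\mathsf{red}(\mathcal H)$ that is supported on $Z$, or $\infty$ if there is none. For an arbitrary query, define

$$\chi(Q)=\max\big(\{1\}\cup\{\omega(Q[S]) : S\subseteq V,\ Q[S]\text{ is prime}\}\big).$$

Thus $\chi$ can be computed with one linear program per subset, and $\chi(Q[S])\le\chi(Q)$.

**Example 1.** If $F=V$, there are no splits, and the front of a prime $Q[S]$ is $S$. Hence $\chi=\kappa$.

**Example 2.** With one label and $F=\emptyset$, every set is closed. A path has $\chi=1$. The $k$-cycle is prime and has $\chi=k/2$, although its treewidth is 2.

**Example 3.** Take the 5-cycle with prefix $\sum_{x_1,x_3,x_5}\max_{x_2,x_4}$. The front is $\{x_1,x_3,x_5\}$, and $\chi=3$, whereas $\kappa=5/2$. Computing this one number costs more than listing the join.

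**Example 4.** The scopes of (1) are $V$ and $\{y,z\}$. The query is prime, and its front $\{x,w\}$ misses the edge $\{y,z\}$. Hence $\chi=\infty$.

We need three structural facts.

**Lemma 3.** *Let $W$ be a scope.*

1. *A connected $D\subseteq W$ that lies in no child meets $\mathsf{top}(W)$ and has $\lambda(D)=\lambda(W)$.*
2. *If $Y$ is a child of $W$, then $\lambda(Y)\ne\lambda(W)$. Every variable of $N(Y)\cap W$ lies in $\mathsf{top}(W)$ and precedes all of $Y$.*
3. *If a scope $Y$ has a neighbor in $W$, then $Y$ is a proper descendant of $W$. In particular, scopes are closed.*

**Lemma 4.** *Moving a closed set to the end of the order, keeping the relative orders, changes neither the value of the query nor the label of any connected set. It therefore preserves $\chi(Q[S])$ for every $S$.*

**Lemma 5.** *Let $x$ be the first aggregated variable, and suppose that $F\cup\{x\}$ is guarded. Making $x$ free does not increase $\chi$.*

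## 4 Upper Bound

If $\chi=\infty$, send the input to one machine. So assume that $\chi$ is finite.

Put $\ell=\lceil\log_2p\rceil$ and fix a target load $L\ge p^{c_0}$, where $c_0$ is a large constant. We consider instances with at most $m$ tuples per relation, where $L\le m\le pL$. A relation whose schema lies in another can be multiplied into it by a lookup, so we always assume that the hypergraph is reduced.

### 4.1 Partitioning the Front

A *box* restricts each front variable to a set of values. It defines a subinstance by selection.

**Lemma 6.** *Let $Q$ be prime with front $Z$ and $\omega=\omega(Q)<\infty$. In $O(1)$ rounds with load $O(L)$, we can find numbers $m_0,\dots,m_{h-1}\in(L,m]$ with $h\le\ell$, and a partition of the $Z$-tuples into:*

- *$O((m/L)^\omega)$ small boxes, in which every relation has at most $L$ tuples;*
- *for each $i<h$, $O(\ell^2(m/m_i)^\omega)$ pinned boxes, in which some front variable has a single value and every relation has at most $m_i$ tuples.*

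*Proof.* Write an optimal cover as $(a_x/b)_{x\in Z}$, with integers $a_x$ and $b\ge2$. Put $m_0=m$ and $m_{i+1}=(1+1/\ell)m_i/2^b$. Let $h$ be the first index with $m_h\le L$. Then $h\le\ell$, and $m_i=\Theta(m/2^{bi})$ for $i\le h$.

Let $\delta=\delta_0/\ell^2$ for a small constant $\delta_0$. By sorting, group the values of each front variable into $O(p/\delta)$ buckets, each of which is a single value or occurs in at most $\delta L$ tuples. For every relation, count the tuples in each combination of buckets. Send these $p^{O(1)}$ counts to one machine, which refines boxes as follows.

A box at level $i$ has at most $m_i$ tuples per relation, and level 0 is the whole space. For $i<h$, call a bucket *heavy* if it occurs in more than $\delta m_i$ tuples of the box. There are $O(\ell^2)$ heavy buckets, and each is a single value. Remove them one at a time, creating one pinned box for each.

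Next assign each remaining bucket of $x$ independently and uniformly to one of $2^{a_x}$ parts. This creates $2^{b\omega}$ boxes. The size of a relation in one of them has mean at most $m_i/2^b$. Its variance is at most $|Z|\delta m_i^2$, because tuples that share no bucket are independent. By Chebyshev's inequality, the size exceeds $m_{i+1}$ with probability at most $|Z|4^b\delta_0$. For small $\delta_0$, some assignment therefore works for all relations and all new boxes. The machine finds one by exhaustive search.

Level $i$ has at most $2^{b\omega i}=O((m/m_i)^\omega)$ boxes, and those at level $h$ are small. The partition has a description of size $p^{O(1)}$, which is broadcast. ∎

### 4.2 The χ-Aggregate Algorithm

The algorithm applies the first case that fits. When $F$ is guarded, the result has at most $m$ tuples and is returned as a distributed table. Otherwise, results are output where they are computed.

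**1-Single Relation.** If $V$ is guarded, there is one relation. Apply the aggregates by key, from the inside out.

**2-Splitting.** If $C$ is a split, move it to the end of the order and put $X=N(C)$.

First evaluate $Q[C\cup X]$ with $X$ free. Its input consists of the relations that meet $C$ and the projections of the others, annotated with 1.

Then evaluate $Q[V\setminus C]$. Its input consists of the table just computed, the relations that miss $C$, and the projections of the others, annotated with 1.

**3-Freeing.** Now $Q$ is prime. If $F$ is guarded, then $W=V\setminus F$ is a single scope, since otherwise one of its components would be a split. If $F\cup\mathsf{top}(W)$ is also guarded, make the first aggregated variable free, recurse, and aggregate that variable away by key.

**4-Partitioning.** Otherwise the front is $F$ or $F\cup\mathsf{top}(W)$. Apply Lemma 6. Evaluate each small box on one machine. Evaluate each box that pins a variable $x$ by a recursive call to $Q[V\setminus\{x\}]$ on its own machines. If $F$ is guarded, merge the resulting tables by key with the aggregate $\lambda(W)$.

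### 4.3 Correctness and Load Analysis

*Proof of Theorem 1(1).* Cases 1 and 3 are clearly correct. Case 2 is correct by Lemma 4 and distributivity, since the added projections exclude no join tuple.

In Case 4, if $Z=F$, different boxes produce disjoint sets of outputs. Otherwise $V\setminus Z$ is a union of scopes, so we may move it to the end of the order. All variables of $Z\setminus F$ have label $\lambda(W)$, so the answer is the $\lambda(W)$-aggregate of the answers in the boxes.

Every recursive call decreases $|V|+|V\setminus F|$. By Lemmas 4 and 5, no call increases $\chi$. We show by induction that $O(1)$ rounds, load $O(L)$ and $O(\ell^{O(1)}(m/L)^\chi)$ machines suffice.

Only Case 4 needs an argument. Since $\omega\le\chi$, the number of machines it uses is at most a constant times

$$(m/L)^\omega+\sum_{i<h}\ell^2(m/m_i)^\omega\cdot\ell^{O(1)}(m_i/L)^\chi=O\big(\ell^{O(1)}(m/L)^\chi\big).$$

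As $\chi\ge1$, the machines of each box have room for its input. After ranking the tuples within each combination of buckets, we can spread every box evenly over its machines in one round. When $F$ is guarded, the table of a box is no larger than its input, so the merge also has load $O(L)$. All groups have $p^{O(1)}$ machines, so the primitives apply.

Finally, take $m=n$ and $L=\Theta(n\ell^{O(1)}/p^{1/\chi})$, large enough that $p$ machines suffice. If this $L$ exceeds $n$, use one machine. The condition $L\ge p^{c_0}$ holds when $n\ge p^{c_0+1}$. ∎

## 5 A Matching Lower Bound

If $\chi=1$, the initial shares already give the bound. Otherwise choose $S$ such that $Q[S]$ is prime and $\omega(Q[S])=\chi$.

An instance of $Q[S]$ extends to one of $Q$ that is larger by a constant factor. Give every variable outside $S$ a single value, and choose one edge of $\mathcal H$ to represent each maximal set $e\cap S$. Fill every other relation with the projection of a representative that contains it, annotated with 1. An algorithm for $Q$ then yields one of the same kind for $Q[S]$.

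So in this section $Q$ is prime, $\mathcal H$ is reduced, $Z$ is the front, and $\omega=\chi$.

### 5.1 The Hard Instance

For a set $\Gamma$ of tuples with the uniform distribution, let $\mathbb E_A$ denote conditional expectation given the variables in $A$. It is an orthogonal projection on $L^2(\Gamma)$.

**Lemma 7.** *There is an integer $\nu\ge1$ such that, for every prime $q$, some set $\Gamma$ of tuples over $V$ has the following properties.*

1. *Every projection of $\Gamma$ has fibers of equal size.*
2. *$|\pi_e\Gamma|=\Theta(q^\nu)$ for all $e\in E$, and $|\pi_U\Gamma|=\Omega(q^{\nu+1})$ for all unguarded $U$.*
3. *$\|\mathbb E_A\mathbb E_B-\mathbb E_{A\cap B}\|=O(q^{-1/2})$ for all $A,B\subseteq V$.*
4. *Every value carries one of four colors, and $\Gamma$ is closed under changing the color of any variable.*

The hard instance is $R_e=\pi_e\Gamma$. Its join $J$ contains $\Gamma$ and is also closed under recoloring.

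Say that sets $A_e\subseteq R_e$ *cover* $f\in\pi_Z\Gamma$ if at least half of the $t\in\Gamma$ with $t_Z=f$ satisfy $t_e\in A_e$ for all $e$.

**Lemma 8.** *There is a constant $\gamma>0$ with the following property. If $|A_e|\le\delta|R_e|$ for all $e$, where $\delta<1/4$, then the covered fraction of $\pi_Z\Gamma$ is $O(\delta^\omega+q^{-\gamma})$. Here $\delta^\infty=0$.*

For a full join, let $A_e$ be the tuples of $R_e$ that one machine holds. Lemma 8 then gives the bound $\Omega(n/p^{1/\kappa})$ for tuple-based algorithms conjectured in [9], when $n\ge p^c$.

### 5.2 The Saturation Lemma

Fix a semiring algorithm on this instance. A *parse tree* starts at an output gate and follows both children of each product and one child of each aggregate. We omit trees with a constant-0 leaf.

The circuit is correct when all aggregates are sums. Comparing polynomials shows that the parse trees correspond one-to-one to the tuples $t\in J$. The nonconstant leaves of the tree of $t$ are the annotations of the $t_e$, each occurring once. We say that $t$ *passes through* the gates of its tree, and we ignore gates through which no tuple passes.

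If two tuples pass through $g$, we can graft the subtree of one at $g$ into the tree of the other. The result is again the parse tree of a join tuple. It follows that all subtrees at $g$ use the same set $E(g)$ of relations.

Divide the variables of these relations into $\mathsf{fix}(g)$, on which all subtrees at $g$ agree, and the rest, $C(g)$. Grafting also shows that $C(g)$ contains no free variable and no variable of a relation outside $E(g)$. In particular, $N(C(g))\subseteq\mathsf{fix}(g)$.

For $t,t'\in J$ that agree on $F$, consider the set of variables on which they differ. Let $\Lambda(t,t')$ be the set of labels of its components.

**Lemma 9.** *Let $t,t'\in J$ agree on $F$. If their trees take different children of an aggregate gate $d$, then the symbol of $d$ is in $\Lambda(t,t')$.*

*Proof.* Annotate the tuples $t_e$ and $t'_e$ with 1, and all others with 0. A join tuple with nonzero product follows either $t$ or $t'$ on each component of the difference. So, in the definition of $Q$, only the first variable of a component can have two nonzero operands.

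Suppose that the symbol of $d$ is not in $\Lambda(t,t')$. For a generic algorithm, interpret this symbol as sum and all others as max. The query then has value 1. But $d$ has value at least 2, and hence so does the output. The same argument applies to a sum gate of a duplicate-free algorithm.

It remains to consider a max gate of a duplicate-free algorithm. Then every component is labelled sum, so the query counts the nonzero parse trees. The value of each gate is at most its number of nonzero subtrees. This inequality is strict at $d$, and it stays strict along the tree of $t$ up to the output. This is again a contradiction. ∎

For a path $P$ that descends from an output gate, let $T(P)$ be the set of tuples whose trees contain $P$. For every $u\in J$ with the free values of this output,

$$s,s'\in T(P)\ \text{ and }\ \Lambda(u,s)\cap\Lambda(u,s')=\emptyset\quad\Longrightarrow\quad u\in T(P).\tag{2}$$

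Indeed, if the tree of $u$ left $P$ at some aggregate gate, Lemma 9 would put the symbol of that gate in both sets.

**Lemma 10 (Saturation).** *Let $t$ pass through $g$, and let $Y$ be a scope with a neighbor in $C(g)$. Then every $t^*\in J$ that agrees with $t$ outside $Y$ passes through $g$. Moreover, $C(g)$ is closed.*

*Proof.* Let $P$ be the path to $g$ in the tree of $t$, and let $v\in N(Y)\cap C(g)$. Grafting gives some $t'\in T(P)$ that differs from $t$ at $v$. Let $D$ be the component of the difference that contains $v$, and put $\theta=\lambda(D)$.

Consider the tuple that follows $t'$ on the components labelled $\theta$ and follows $t$ elsewhere. It lies in $J$, since no edge meets two components. By (2) it lies in $T(P)$. Replace $t'$ by this tuple. Now every component of the difference $\Delta$ between $t$ and $t'$ has label $\theta$.

Let $W$ be the smallest scope containing $D$. By Lemma 3, $\lambda(W)=\theta$, and $Y$ lies in a child $Y_0$ of $W$ with $\lambda(Y_0)\ne\theta$. The connected set $D\cup Y\subseteq W$ meets both $Y_0$ and $\mathsf{top}(W)$. So $D$ contains a neighbor of $Y_0$, and this neighbor precedes all of $Y_0$.

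It follows that every component of $\Delta\cup Y_0$ begins with the first variable of a component of $\Delta$, and thus has label $\theta$. Therefore (2) applies to any tuple of $J$ that differs from one member of $T(P)$ exactly on $Y_0$ and from another exactly on $\Delta\cup Y_0$. We use this three times.

- Obtain $s'$ from $t'$ by recoloring each variable of $Y_0$, avoiding its colors in $t,t',t^*$. Comparing with $t'$ and $t$ gives $s'\in T(P)$.
- Obtain $s$ from $t$ by recoloring each variable of $Y_0$, avoiding its colors in $t,s',t^*$. Comparing with $t$ and $s'$ gives $s\in T(P)$.
- Comparing $t^*$ with $s$ and $s'$ gives $t^*\in T(P)$.

For the last claim, choose $t^*$ to differ from $t$ on all of $Y$. Both tuples pass through $g$, so $Y$ avoids $\mathsf{fix}(g)$ and hence $N(C(g))$. Since $Y\cup\{v\}$ is connected and $v\in C(g)$, we get $Y\subseteq C(g)$. ∎

### 5.3 Counting Messages

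*Proof of Theorem 1(2).* By Bertrand's postulate, choose $q$ so that $q^\nu=\Theta(n)$ and the instance has size at most $n$. Suppose that every machine holds at most $L$ values. We may assume that $L<|R_e|/8$ for all $e$, since otherwise $L=\Omega(n)$. There are at most $pL$ messages, and we identify each with the gate whose value it carries.

Call $t\in\Gamma$ *bad* if it passes through a message $g$ with $\mathsf{fix}(g)$ unguarded, and *good* otherwise. By Lemma 7, the bad fraction is $O(pL/q^{\nu+1})=O(p/q)$. This is below $1/4$ when $c$ is large. So for at least half of the $f\in\pi_Z\Gamma$, at least half of the fiber of $f$ is good.

Now let $g$ be a message with $E(g)\ne\emptyset$ and $\mathsf{fix}(g)$ guarded. There are two possibilities.

*If $C(g)=\emptyset$, call $g$ elementary.* All relations of $E(g)$ lie in one edge. Since $\mathcal H$ is reduced, $E(g)$ is a single relation, and $g$ determines one tuple of it. Input annotations are also elementary.

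*If $C(g)\ne\emptyset$, call $g$ complete.* The set $C(g)$ is closed and has a guarded boundary, so primality gives $C(g)\cup\mathsf{fix}(g)=V$. Any relation outside $E(g)$ lies in $\mathsf{fix}(g)$. Hence there is at most one such relation, and $g$ determines its tuple.

We claim that if $t$ passes through a complete message $g$, then so does every join tuple with the same values on $Z$. Let $Y$ be a component of $V\setminus Z$, and note that it is a scope. If $N(Y)$ were guarded, primality would give $Z\subseteq N(Y)$, but $Z$ is unguarded. So $N(Y)$ is unguarded and must meet $C(g)$. The claim follows by applying Lemma 10 to one component at a time.

Divide the outgoing messages of each machine into batches of at most $L$, with at least one batch per machine. At most $2p$ batches are needed. For a batch, let $A_e$ consist of the tuples of $R_e$ determined by the elementary values that its machine holds, or by the complete messages in the batch. Then $|A_e|\le2L$.

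Assign each $f\in\pi_Z\Gamma$ to the batch of an earliest complete message through which its fiber passes. If there is none, use a batch of the machine that outputs $f_F$.

Let $t$ be a good tuple in the fiber of $f$. The chosen message or output is computed from values that its machine already holds. Those through which $t$ passes are constant or elementary, because we chose an earliest complete message. Hence $t_e\in A_e$ for every $e$.

The batches therefore cover at least half of $\pi_Z\Gamma$. Lemma 8 gives

$$\tfrac12\le 2p\cdot O\big((L/n)^\omega+q^{-\gamma}\big),$$

where the first term is absent if $\omega=\infty$. For large $c$, the second term contributes less than $1/4$. If $\omega$ is finite, we obtain $L=\Omega(n/p^{1/\omega})$. If $\omega=\infty$, we obtain a contradiction, so $L=\Omega(n)$. ∎

## 6 Beyond Semiring Algorithms

We prove Theorem 2 by embedding the boat queries of [14], of every size, into the one fixed sentence.

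*Proof of Theorem 2.* The value of (1) decides the sentence by a threshold, so it suffices to treat the sentence. Fix a constant $k\ge5$ and let $m=\lfloor\sqrt{n/(3k+5)}\rfloor$. Suppose that each machine holds at most $L\le m^2$ values.

**The Instance.** Choose $X\subseteq[m]^k$ with $m^2$ points such that:

- (a) the fraction of $X$ in any product set $B_1\times\dots\times B_k$ is within $O(m^{-1/2})$ of the density of that set;
- (b) fixing two coordinates leaves $O(\log m)$ points.

With high probability, $m^2$ independent uniform points are distinct and have both properties. This follows from the Hoeffding and Chernoff bounds, as there are only $2^{km}$ product sets.

Let $x$ and $w$ range over $X$. For $i\in[k]$, include $R_1(x,(i,x_i))$ and $R_3((i,w_i),w)$, fixed to true. For all $u,v\in[m]$, include $R_2((i,u),(i,v))$ with bit $s_i(u,v)$.

Using a fresh middle value $\circ$, add $R_1(x,\circ)$ with bit $r(x)$, and true tuples $R_2(\circ,\circ)$ and $R_3(\circ,w)$. Add bits $r'(w)$ symmetrically with another fresh value. The sentence now says that, for every pair $(x,w)$, one of the bits $r(x)$, $r'(w)$, $s_i(x_i,w_i)$ is true.

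Complementing the bits and negating all messages gives a monotone protocol for

$$\bigvee_{(x,w)\in X^2}\Big(r(x)\wedge r'(w)\wedge\bigwedge_i s_i(x_i,w_i)\Big).$$

**The Tests.** View $t=(x,w)$ as a set of $2k$ (coordinate, value) pairs. Let $I_t$ be the input in which only the bits of its term are 1. The protocol accepts $I_t$.

A *marking* $\sigma$ gives an independent random bit to every (coordinate, value) pair. Write $\alpha_i,\beta_i$ for the marks of $x_i,w_i$. Associate with $r(x)$, $r'(w)$ and $s_i(x_i,w_i)$ the following equations over $\mathbb F_2$, respectively:

$$\textstyle\sum_i\alpha_i=0,\qquad\sum_i\beta_i=1,\qquad\alpha_i+\beta_i=0.$$

In the input $I_\sigma$, a bit is 1 exactly when its equation holds. The $k+2$ equations of a term are inconsistent, so the protocol rejects $I_\sigma$.

Call a set $U$ of coordinates *small* if it lies within $x$, lies within $w$, or has size at most two. A nonempty sum of the equations has small support only if it uses one equation, all but one, or all of them. Hence, if $A$ is a set of at most $k$ equations and $U$ is small:

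> (∗) Marks on $U$ extend to a solution of $A$ whenever they satisfy the equations of $A$ that are supported in $U$.

**Certificates.** We process the messages in order, treating the answer as a last message, and discard some pairs $t$ along the way. We also record sunflowers with $K=\Theta(\log n)$ petals. A marking is *typical* if, in every recorded sunflower, each pattern of marks on the coordinates outside the kernel occurs on some petal.

For each value $g$ and surviving $t$ we construct a *certificate*. This is a set of at most one equation such that $g(I_\sigma)\ge g(I_t)$ for every typical $\sigma$ that satisfies it at $t$. An input bit uses its own equation if it occurs in the term of $t$, and the empty set otherwise.

For a new message $g$, let $A_t$ be the union of the certificates of the values that the sender holds. If $|A_t|\ge k+1$, discard $t$ and say that the sender *catches* it. Otherwise, monotonicity gives $g(I_\sigma)\ge g(I_t)$ whenever a typical $\sigma$ satisfies $A_t$ at $t$.

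Group the surviving pairs by $A_t$, and scan each group in nonincreasing order of $g(I_t)$, maintaining a list. If $K$ listed pairs form a sunflower whose kernel lies in $t$, assign this kernel to $t$. Record the sunflower the first time that its kernel is used in the group. Otherwise add $t$ to the list and let it be its own kernel.

The list has no sunflower with $K+1$ petals. By the Erdős–Rado lemma [7], it has at most $(2k)!K^{2k}$ members. So $g$ has only $(\log n)^{O(1)}$ kernels.

Discard $t$ if its kernel is not small. Otherwise its certificate consists of the equations of $A_t$ supported in the kernel, of which there is at most one. To verify it, let a typical $\sigma$ satisfy this certificate at $t$. By (∗), some petal $t'$ of the recorded sunflower satisfies all of $A_t=A_{t'}$. Hence $g(I_\sigma)\ge g(I_{t'})\ge g(I_t)$.

**Counting.** A recorded sunflower violates typicality with probability at most $4^k(1-4^{-k})^K$. For a suitable $K$, more than half of all markings are therefore typical. If some $t$ survived to the end, a typical marking would satisfy its certificate for the answer, and the protocol would accept $I_\sigma$. So every pair is discarded.

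By (b), a kernel that is not small lies in an $O(\log^2m/m^3)$ fraction of the pairs. All such kernels together account for a fraction $pL(\log n)^{O(1)}/m^3=o(1)$.

Fix a machine. Let $M_i\subseteq[m]^2$ consist of the $(x_i,w_i)$ for which the equation $\alpha_i+\beta_i=0$ occurs in a certificate of a value it holds. Each such $(x_i,w_i)$ comes from an input bit or a kernel. So $M_i$ has density at most $\delta=L(\log n)^{O(1)}/m^2$.

A pair caught by this machine has $(x_i,w_i)\in M_i$ for at least $k-1$ indices. For a fixed set of indices and fixed $w$, this is a product condition on $x$, and vice versa. Applying (a) twice, the caught fraction is $O(\delta^{k-1}+m^{-1/2})$.

Since $pm^{-1/2}=o(1)$, we need $p\delta^{k-1}=\Omega(1)$. Thus $L\ge n/\big(p^{1/(k-1)}(\log n)^{O(1)}\big)$. Choosing $k$ large proves the theorem. ∎

## 7 Conclusion

For semiring algorithms on large inputs, the front cover number determines the parallel load of every self-join-free query with nested semiring aggregates, up to polylogarithmic factors.

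Three questions remain open. We do not know whether Theorem 1(2) holds for all sum-max circuits once duplicates are allowed, although Theorem 2 nearly gives this for query (1). We have not determined the exponent for queries with product aggregates. Finally, our constant $c$ is large, and the optimal load can be different when $p$ is closer to $n$.

## A Missing Proofs

### A.1 Section 3

*Proof of Lemma 3.* **1)** A connected set that avoids $\mathsf{top}(W)$ lies in a child. The claim about labels is the definition of $\mathsf{top}(W)$.

**2)** The first variable $y$ of $Y$ lies in some connected $D\subseteq W$ with $\lambda(D)\ne\lambda(W)$. This set avoids $\mathsf{top}(W)$, so it lies in $Y$ and begins with $y$. Hence $\lambda(Y)\ne\lambda(W)$.

A neighbor $v\in W$ of the component $Y$ lies in $\mathsf{top}(W)$. So $\lambda(Y\cup\{v\})=\lambda(W)$, which forces $v<y$.

**3)** Let $v\in N(Y)\cap W$, and let $W'$ be the smallest scope containing $Y\cup\{v\}$. Then $Y$ lies in a child of $W'$, and $v$ is a neighbor of that child. So $v\in\mathsf{top}(W')$, and $W$ is $W'$ or an ancestor of it. ∎

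*Proof of Lemma 4.* Let $C$ be closed and let $D\subseteq V\setminus F$ be connected. If $D\subseteq C$, its first variable is unchanged. Otherwise its new first variable $x$ is the first variable of $D\setminus C$.

Let $W$ be the smallest scope containing $D$. If $x$ lay in a child $Y$ of $W$, then $D$ would contain a neighbor $v$ of $Y$, and $v<x$ by Lemma 3. So $v\in C$, and closedness would give $x\in C$. Hence $x\in\mathsf{top}(W)$ and $\lambda(x)=\lambda(D)$. All labels of connected sets are therefore preserved.

It remains to show that two orders with the same labels on connected sets give the same value. Let $u$ be the first aggregated variable of the second order. In the first order, let $v$ be the aggregated variable immediately before $u$, if there is one.

If $u$ and $v$ have the same label, they commute. Otherwise they lie in different components of the suffix that starts at $v$, since a common component would have different labels in the two orders. By distributivity, the inner expression then has the form $f(v)\otimes g(u)$, so again they commute.

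In both cases the swap preserves the labels of connected sets. Move $u$ ahead of all aggregated variables in this way, and continue by induction. ∎

*Proof of Lemma 5.* Let $Q'$ be the new query. Restricting to a subset either removes $x$ or preserves the hypothesis. So it suffices to show that if $Q'$ is prime, then $Q$ is prime with the same front.

Since $Q'$ is prime and $F\cup\{x\}$ is guarded, $W'=V\setminus(F\cup\{x\})$ is connected and adjacent to $x$. Put $W=W'\cup\{x\}$. If $\lambda(W')=\lambda(x)$, then $\mathsf{top}(W)=\mathsf{top}(W')\cup\{x\}$. Otherwise $\mathsf{top}(W)=\{x\}$. In both cases the fronts agree, and every scope of $Q'$ other than $W'$ is a scope of $Q$.

Suppose that $Q$ has a split $C$. A component of a split is a split, so assume that $C$ is connected. If $x\notin C$, then $C$ is a split of $Q'$, a contradiction.

If $x\in C$, put $D=V\setminus(C\cup N(C))$. This set is nonempty, avoids $F\cup\{x\}$, and has $N(D)\subseteq N(C)$. Let $Y$ be a scope of $Q'$ with a neighbor in $D$. Then $Y\ne W'$, so $Y$ is a scope of $Q$.

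If $Y$ met $C\cup N(C)$, then $C$ would contain a neighbor of $Y$, because $C$ is connected and contains $x\notin Y$. This would give $Y\subseteq C$, which is impossible as $Y$ has a neighbor in $D$. Hence $Y\subseteq D$. So $D$ is a split of $Q'$, again a contradiction. ∎

### A.2 Section 5

*Proof of Lemma 7.* Let $k=|V|$ and let $d$ be a large constant. Since $V$ is unguarded, $|E|\ge2$.

For each edge $e$, define a set $\Gamma_e$ as follows. The variables of $e$ are constant. The other variables, in a fixed order, range over all chains of subspaces of $\mathbb F_q^{2d+k}$ with dimensions $d,d+1,d+2,\dots$. The general linear group acts transitively on $\Gamma_e$, so all projections have fibers of equal size.

*Sizes.* The number of chains with dimension gaps $b_0,\dots,b_s$ is $\Theta(q^{\sum_{i<j}b_ib_j})$. In a nonempty subchain, the first and last gaps are $d+O(1)$ and the others are $O(1)$. So $|\pi_U\Gamma_e|=\Theta(q^{a_e(U)})$ for an integer $a_e(U)$, which is $0$ if $U\subseteq e$ and $d^2+O(d)$ otherwise.

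Consider the linear system

$$\sum_e c_e\,a_e(f)/d^2=1\qquad(f\in E).$$

Since $\mathcal H$ is reduced, its matrix tends to the all-ones matrix minus the identity as $d\to\infty$. This limit is invertible. So for large $d$ the system has a rational solution, with every $c_e$ close to $1/(|E|-1)$. For unguarded $U$, the sum $\sum_ec_ea_e(U)/d^2$ is then close to $|E|/(|E|-1)>1$.

Fix such a $d$ and scale the $c_e$ to positive integers. Let $\Gamma$ be the variable-wise product of $c_e$ copies of each $\Gamma_e$ and one copy of $[4]^V$. This gives properties 1, 2 and 4.

*Property 3.* Conditional expectations on a product are tensor products of contractions, so errors add over the factors. The color factor has no error. It remains to treat one $\Gamma_e$.

In a space of bounded dimension, let $\sigma_a$ be the norm, on mean-zero functions, of the averaging operator from $a$-subspaces to the $(a+1)$-subspaces that contain them. Then $\sigma_0=0$.

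For $a\ge1$, compare the up-down and down-up walks on $a$-subspaces. Each stays put with probability at most $1/q$. Otherwise each moves to a uniform subspace that meets the current one in dimension $a-1$. Hence $\sigma_a^2\le\sigma_{a-1}^2+2/q$, and $\sigma_a=O(q^{-1/2})$. Averaging between more distant dimensions is a composition of these operators, so it obeys the same bound.

Now condition on a set $W$ of variables, and take distinct $x,y\notin W$. Either they are independent, or they form a uniform nested pair of subspaces in a quotient space. Therefore

$$\mathbb E_{W+x}\mathbb E_{W+y}\approx\mathbb E_W,$$

where $\approx$ means equality up to $O(q^{-1/2})$ in norm.

For general $A,B$, use induction on $|A\cup B|$. If one contains the other, there is no error. Otherwise take $x\in A\setminus B$ and $y\in B\setminus A$, and put $W=(A\cup B)\setminus\{x,y\}$. Then

$$\mathbb E_A\mathbb E_B=\mathbb E_A\mathbb E_{W+x}\mathbb E_{W+y}\mathbb E_B\approx(\mathbb E_A\mathbb E_W)(\mathbb E_W\mathbb E_B)\approx\mathbb E_{A-x}\mathbb E_{B-y}\approx\mathbb E_{A\cap B}.\qquad∎$$

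*Proof of Lemma 8.* Let $a_e$ be the indicator of $t_e\in A_e$. At a covered $f$, we have $\mathbb E_Za_e\ge1/2$ for all $e$. By Lemma 7, $\mathbb E_Za_e$ is within $O(q^{-1/2})$ of $\mathbb E_{e\cap Z}a_e$ in $L^2$.

Let $b_e$ be the indicator of $\mathbb E_{e\cap Z}a_e\ge1/4$. It depends only on $e\cap Z$, and $\mathbb Eb_e\le4\delta$. By Chebyshev's inequality, the covered fraction is at most $\mathbb E\prod_eb_e+O(1/q)$.

If $\omega=\infty$, some $e\cap Z$ is empty. Then $b_e=0$ because $\delta<1/4$, and we are done.

Otherwise, LP duality gives weights $u_e\in[0,1]$ of total $\omega$ such that $\sum_{e\ni v}u_e\le1$ for all $v\in Z$. Drop the edges of weight zero. Let $V_i$ be the first $i$ variables of $Z$, and put

$$b_e^i=\mathbb E_{e\cap V_i}b_e,\qquad \Phi_i=\mathbb E\prod_e(b_e^i)^{u_e}.$$

Then $\Phi_{|Z|}=\mathbb E\prod_eb_e$ and $\Phi_0\le(4\delta)^\omega$.

Condition on $V_{i-1}$, and apply Hölder's inequality to the factors whose edge contains the $i$-th variable. This gives

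$$\Phi_i\le\mathbb E\prod_e(\mathbb E_{V_{i-1}}b_e^i)^{u_e}.$$

By Lemma 7, $\mathbb E_{V_{i-1}}b_e^i$ is within $O(q^{-1/2})$ of $b_e^{i-1}$ in $L^2$. All these functions take values in $[0,1]$, and $|a^u-b^u|\le|a-b|^u$ for $0<u\le1$. Hence $\Phi_i\le\Phi_{i-1}+O(q^{-\gamma})$ with $\gamma=\min_eu_e/2$. Summing over $i$ completes the proof. ∎
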